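# Private Lasso Paths Can Be Polynomially Harder than Single Fits: Sharp Privacy Costs for Convex Losses with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for differentially private (DP) regularized optimization usually concern one value of the tuning parameter. We determine, up to constant factors, the worst-case cost of privacy for the whole path of the box-constrained lasso, over convex losses whose gradient coordinates have $k\ge2$ bounded moments. Let $\rho=\sqrt{p\log(1/\delta)}/(n\epsilon)\le1$, with $\epsilon\le1$, $e^{-p}\le\delta\le n^{-2}$ and dimension $p\gtrsim\log n$. Privacy adds $\rho^{(k-1)/k}$ to the normalized excess risk of one fit, but $\rho^{4(k-1)/(5k-1)}$ to that of the path. The matching bounds extend to any fixed number of tuning parameters, to pure DP, and to losses with a prescribed smoothness bound $K\ge1$. The nonprivate term is determined up to $\sqrt{\log n}$. Our hard losses are smooth but specially constructed, and they use long records. For $k>2$, a weaker polynomial separation holds with only $p$ binary features.

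*Key words and phrases:* Fingerprinting, lower bound, privacy, regularization path, tuning parameter.

## 1. Introduction

Penalized methods are seldom run at a single penalty level. An analyst of medical or financial records typically computes a whole solution path and examines how the fit changes along it. Publishing that path under differential privacy requires all of its points to share one privacy budget.

Xie et al. study private minimization of a convex risk plus a general regularizer when the responses are heavy-tailed. With second moments, their bound for one fixed regularizer decays as $(n\epsilon)^{-1/3}$, and they ask for lower bounds in the regularized setting. For one fit, a worst-case lower bound is inherited from the unregularized problem. Regularization raises a question of its own once the tuning parameter varies. Neighboring points of a path minimize nearly the same function, so one might expect the path to cost little more than one fit. We show that this fails by a polynomial factor.

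Let $D=\{z_1,\dots,z_n\}$ be drawn independently from $\mathcal D$, and let $L_{\mathcal D}(\beta)=\mathbb E\,\ell(\beta,z)$ for a known convex loss $\ell$. We wish to solve

$$\min_{\beta\in\mathcal B}F_\lambda(\beta),\qquad F_\lambda=L_{\mathcal D}+g_\lambda,\qquad g_\lambda=g_0+\sum_{i=1}^s\lambda_ig_i,\tag{1.1}$$

simultaneously for all $\lambda\in[0,1]^s$, where $\mathcal B\subset\mathbb R^p$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that depend at most on $s$.

We make three contributions under the assumptions of Section 3.3. These include a bounded domain, $k$ gradient moments, $p\gtrsim\log n$, $\epsilon\le1$ and $\delta\le n^{-2}$. The exponents quoted here are for $\delta\ge e^{-p}$, with $\rho$ as in the abstract and $q=k/(k-1)$.

(1) We give an algorithm for (1.1) with general bounded convex penalties. Its privacy error, uniformly over $\lambda$, is $O(\rho^{4/(4q+s)})$, and improves when the loss has a moderate smoothness constant (Theorem 1).

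(2) Our main result is a matching lower bound for the lasso and its blockwise version (Theorem 2). It holds even for the error at a uniformly random $\lambda$. For $s=1$, passing from one fit to the path changes the exponent of $\rho$ from $1/2$ to $4/9$ under second moments. For bounded gradients and $1$-smooth losses, it changes from $1$ to $4/5$.

(3) A separation persists when each record consists of $p$ binary features and a response. For $s=1$ and bounded gradients, the lower bound is of order $\rho^{5/6}$ (Theorem 3).

Complete proofs appear in the supplementary material after Section 6.

## 2. Related Work

Private stochastic convex optimization with heavy tails was studied by Wang et al. (2020), Kamath et al. (2022) and, over polytopes, Hu et al. (2022). Under moment bounds on the Lipschitz constant of the loss, Asi et al. (2024) obtained near-optimal rates for one problem, and Lowy (2026) did so under pure DP. The single-fit exponent $1-1/k$ comes from this literature.

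Without privacy, an $\alpha$-accurate one-parameter path needs on the order of $\alpha^{-1/2}$ solutions (Giesen et al., 2012; see also Mairal and Yu, 2012). Solving $M$ problems privately by composition multiplies the noise by $\sqrt M$. Ullman (2015) reduces this dependence on $M$, at the price of a slower rate and a dependence on the size of the record space. Liu and Talwar (2019) show how to select one good candidate cheaply, without publishing the others. Lower bounds for many separate learning tasks are due to Bun et al. (2016). These do not apply to a path, whose problems share a loss and differ in a single scalar. We know of no earlier lower bound for a lasso path that exceeds the single-fit rate.

Our upper bound combines known tools: the approximation of convex bodies by Dudley (1974), Lipschitz envelopes, private localization (Feldman et al., 2020; Asi et al., 2024), and the proximal-point error decomposition of Davis et al. (2021). The lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015), the group-privacy argument of Steinke and Ullman (2016), and rare large observations as in Barber and Duchi (2014). Theorem 3 also adapts the composition idea of Bun et al. (2014). The main new ingredient is Proposition 2, which places many unrelated problems along one lasso path.

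## 3. Preliminaries

### 3.1 Regularization paths

A path estimator outputs a measurable map $\hat\beta:[0,1]^s\to\mathcal B$. Let $\mathcal E(\lambda)=F_\lambda(\hat\beta(\lambda))-\min_{\mathcal B}F_\lambda$. We consider two normalized risks,

$$\mathcal R_{\sup}=\frac1p\,\mathbb E\sup_{\lambda}\mathcal E(\lambda),\qquad \mathcal R_{\rm avg}=\frac1p\,\mathbb E\int_{[0,1]^s}\mathcal E(\lambda)\,d\lambda\le\mathcal R_{\sup}.$$

The *block lasso* has $\mathcal B=[-1,1]^p$, $g_0=0$ and $g_i(\beta)=\sum_{l\in I_i}|\beta_l|$. Here $I_1,\dots,I_s$ partition the coordinates into sets of size at least $\lfloor p/s\rfloor$. For $s=1$, the penalty is $\lambda\|\beta\|_1$.

### 3.2 Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(D)\in A\}\le e^\epsilon\,\mathbb P\{\mathcal M(D')\in A\}+\delta$ for every event $A$ and all datasets $D,D'$ that differ in one record.

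For real $N,M\ge1$, and with $\log(1/0)=\infty$, put

$$\omega(N)=\min\{N,\sqrt{N\log(1/\delta)}\},\qquad \rho_M=\frac{\omega(pM)}{n\epsilon},\qquad\rho=\rho_1 .$$

Consider $M\le e^p$ statistics in $\mathbb R^p$, each of Euclidean sensitivity $S$. The procedure RELEASE adds noise vectors $\xi_1,\dots,\xi_M$ to them. If $\log(1/\delta)\le pM$, the noise coordinates are independent centered Gaussians with standard deviation $2S\sqrt{M\log(1/\delta)}/\epsilon$. Otherwise, the joint density is proportional to $\exp(-\epsilon\max_j\|\xi_j\|/S)$ (Hardt and Talwar, 2010).

In the range (A4) below, RELEASE is $(\epsilon,\delta)$-DP and

$$\big(\mathbb E\max_j\|\xi_j\|^2\big)^{1/2}\le CSn\rho_M.\tag{3.1}$$

In the first case, (3.1) follows from Gaussian concentration. In the second, the maximum has a gamma law with shape $pM$ and scale $S/\epsilon$. Scalars are released by padding them with zeros.

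### 3.3 Assumptions

Fix $k\in[2,\infty]$ and $K\in[1,\infty]$, with $q=1$ when $k=\infty$.

(A1) The set $\mathcal B$ is compact and convex, with diameter at most $\Delta=2\sqrt p$. The functions $g_0,\dots,g_s$ are finite, nonnegative, convex and lower semicontinuous on $\mathcal B$, and $g_i\le p$ for $i\ge1$.

(A2) For every record $z$, $\ell(\cdot,z)$ is convex and continuously differentiable on $\mathcal B$, with a $K$-Lipschitz gradient. The value $K=\infty$ imposes no Lipschitz condition.

(A3) For every $\beta\in\mathcal B$, $\ell(\beta,z)$ is integrable and each coordinate of $\nabla\ell(\beta,z)$ has $L_k(\mathcal D)$ norm at most one.

(A4) We have $0<\epsilon\le1$, $0\le\delta\le n^{-2}$, $\rho\le1$, $n\ge C_0$ and $p\ge C_0\log n$, for a sufficiently large $C_0=C_0(s)$.

The value of $\Delta$ is a normalization, since replacing $\ell(\beta,z)$ by $\ell(a\beta,z)/a$ preserves gradient moments. Strong convexity is not assumed. Under (A3), zero solves the lasso for every $\lambda\ge1$, so $[0,1]$ covers its entire nontrivial path.

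Define $\phi(x)=\min\{x^{1/q},Kx\}$. Our bounds involve the unique $\psi\in(0,1]$ satisfying

$$\psi=\phi(\rho_M)\quad\text{at}\quad M=\psi^{-s/2}.\tag{3.2}$$

In the two main regimes,

$$\psi=\begin{cases}\min\{(K\rho)^{4/(4+s)},\ \rho^{4/(4q+s)}\},&\delta\ge e^{-p},\\[2pt] \min\{(K\rho)^{2/(2+s)},\ \rho^{2/(2q+s)}\},&\delta=0.\end{cases}$$

Always $\psi\ge\rho\ge1/n$. The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(1)=1$.

## 4. A Private Path Algorithm

An efficient grid of values of $\lambda$ generally depends on the unknown risk. We avoid estimating one by using a fixed family of nonlinear penalties. Divide $[-1,1]^s$ into $M=J^s$ equal cubes with centers $o_1,\dots,o_M$. Put $\gamma=(g_1,\dots,g_s)/p$ and

$$P_j(\beta)=\frac p2\,\big\|(\gamma(\beta)+o_j)_+\big\|^2 .$$

Each $P_j$ is convex. We will show that the $M$ corresponding fits contain a near-optimal point for every $\lambda$.

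To handle heavy tails, fix $\beta_0\in\mathcal B$ and remove the affine part of the loss:

$$r(\beta,z)=\ell(\beta,z)-\ell(\beta_0,z)-\langle\nabla\ell(\beta_0,z),\beta-\beta_0\rangle .$$

The slope of the affine part is estimated once. The remainder is replaced by its convex, $\varrho\Delta$-Lipschitz envelope

$$\bar r(\beta,z)=\min_{\beta'\in\mathcal B}\{r(\beta',z)+\varrho\Delta\|\beta-\beta'\|\},\qquad \varrho=\min\{K,\rho_M^{-1/k}\}.$$

---

**Algorithm 1** Private path estimator for (1.1)

**Input:** dataset $D$, grid size $J$, privacy parameters $(\epsilon,\delta)$

1. Set $T=\lfloor\log_2n\rfloor-1$, $\mu_0=\sqrt{\log(2M)/n}+\phi(\rho_M)$ and $\mu_t=8^t\mu_0$. Take disjoint subsamples $D_0,D_{\rm val}$ of size $\lfloor n/4\rfloor$, and $D_t$ of size $n_t=\lfloor n2^{-t-1}\rfloor$ for $1\le t\le T$.
2. Clip $\nabla\ell(\beta_0,z)$ to norm $\Delta\rho^{-1/k}$, average over $D_0$, and RELEASE this single vector as $\tilde\nu$.
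3. Set $G_j=\langle\tilde\nu,\cdot\rangle+g_0+P_j$ and $\beta_{0,j}=\beta_0$ for $j\le M$.
4. For $t=1,\dots,T$, jointly RELEASE as $(\beta_{t,j})_{j\le M}$ the minimizers over $\mathcal B$ of
$$\frac1{n_t}\sum_{z\in D_t}\bar r(\beta,z)+G_j(\beta)+\frac{\mu_t}2\|\beta-\beta_{t-1,j}\|^2 .$$
5. Let $\hat\beta_j$ minimize $G_j(\beta)+\mu_{T+1}\|\beta-\beta_{T,j}\|^2/2$ over $\mathcal B$.
6. Jointly RELEASE as $(\tilde R_j)_{j\le M}$ the averages of $\min\{r(\hat\beta_j,z),\varrho\Delta^2\}$ over $D_{\rm val}$.

**Output:** the map sending $\lambda$ to the $\hat\beta_j$ that minimizes $\tilde R_j+\langle\tilde\nu,\hat\beta_j\rangle+g_\lambda(\hat\beta_j)$

---

Steps 2, 4 and 6 use the sensitivities $2\Delta\rho^{-1/k}/|D_0|$, $2\varrho\Delta/(n_t\mu_t)$ and $\varrho\Delta^2/|D_{\rm val}|$, respectively.

**Proposition 1.** *Under (A1), (A2) and (A4), Algorithm 1 is $(\epsilon,\delta)$-DP.*

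**Theorem 1.** *Under (A1)–(A4), Algorithm 1 with $J=\lceil\psi^{-1/2}\rceil$ satisfies*

$$\mathcal R_{\sup}\le C\Big(\sqrt{\frac{\log n}n}+\rho^{1/q}+\psi\Big).$$

**Remark 1.** For one prescribed $\lambda$, take $M=1$ and $G_1=\langle\tilde\nu,\cdot\rangle+g_\lambda$. The same proof gives normalized risk $C(n^{-1/2}+\rho^{1/q})$. This is the single-fit benchmark.

## 5. Lower Bounds for the Lasso Path

### 5.1 A matching lower bound

Algorithm 1 pays for its $M$ nonlinear problems as though they were unrelated. The next result shows that they can be. Put $d=\lfloor p/(4s)\rfloor$.

**Proposition 2.** *There is a constant $c_0=c_0(s)\in(0,1)$ with the following property. Let $d,J\ge1$, $M=J^s\le e^{d/8}$ and $0<h\le c_0J^{-2}$. There is an infinitely differentiable loss, with records $(x,y)\in\{\pm1\}^{dM}\times[0,\infty)$, such that:*

*(i) On $[-1,1]^p$, the loss is convex. Its first partial derivatives and the operator norm of its Hessian are at most $(1+y)/4$ in magnitude.*

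*(ii) A fixed randomized map turns any block-lasso path estimate into $W\in[-1,1]^{dM}$ such that, whenever $\mathbb Ey=h$ and $\mathbb E[yx]=h\bar x$,*

$$\mathcal R_{\rm avg}\ge\frac{ch}{dM}\Big(\frac14\|\bar x\|_1-\mathbb E\langle\bar x,W\rangle\Big).\tag{5.1}$$

The construction uses three groups of variables. The penalty moves the first group slowly. A convex term common to all records converts that small motion into large motions of the second group, which visits $M$ well-separated points. At the $j$th point, the third group must optimize against the $j$th block of $\bar x$. The heavy-tailed response multiplies only this last interaction, so its moments are not inflated by the conversion.

**Theorem 2.** *Assume (A4) and consider the block lasso. There is a loss satisfying (A2) such that every $(\epsilon,\delta)$-DP path estimator has*

$$\mathcal R_{\rm avg}\ge c\psi$$

*for some distribution satisfying (A3). The population risk can be taken to be $1$-smooth.*

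These instances satisfy all six assumptions of Xie et al., with $K_1=1$, $\tau=1$ and a finite $K_2\le K$.

For the block lasso, let $\mathcal R^*=\sup_\ell\inf_{\mathcal M}\sup_{\mathcal D}\mathcal R_{\sup}$. The suprema are subject to (A2) and (A3), with arbitrary record spaces, and the infimum is over $(\epsilon,\delta)$-DP mechanisms.

**Corollary 1.** *Under (A4),*

$$c\big(n^{-1/2}+\rho^{1/q}+\psi\big)\le\mathcal R^*\le C\big(\sqrt{\log(n)/n}+\rho^{1/q}+\psi\big).$$

Table 1: Exponent of $\rho$ in the optimal privacy term, for $s=1$ and $\delta\ge e^{-p}$.

| Moments | One fit | Path, $K=1$ | Path, $K=\infty$ |
|---|---|---|---|
| $k=2$ | $1/2$ | $1/2$ | $4/9$ |
| $k=5$ | $4/5$ | $4/5$ | $2/3$ |
| $k=\infty$ | $1$ | $4/5$ | $4/5$ |

**Remark 2.** Let $\delta\ge e^{-p}$. If $K=1$, the path has the single-fit privacy exponent exactly when $s\le4/(k-1)$. If only the population risk has a bounded smoothness constant, one tuning parameter already changes the exponent. The two smoothness assumptions of Xie et al. therefore have different consequences for paths. For $k=2$ and $K=\infty$, their power $(n\epsilon)^{-1/3}$ is attainable simultaneously over four tuning parameters, but not over five.

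### 5.2 Short records

The records in Theorem 2 carry $dM$ features. Much shorter records still give a separation.

**Theorem 3.** *Assume (A4) and consider the block lasso. There is a loss satisfying (A2), with features in $\{\pm1\}^p$ and a two-valued response, such that every $(\epsilon,\delta)$-DP path estimator has*

$$\mathcal R_{\rm avg}\ge c\min\big\{(K\rho)^{(4+s)/(4+2s)},\ \rho^{(4+s)/(4q+2s)}\big\}$$

*for some distribution satisfying (A3).*

For $K=\infty$, this is polynomially larger than $\rho^{1/q}$ whenever $k>2$. For $s=1$, $k=\infty$ and $K=1$, it equals $c\rho^{5/6}$. We do not claim that Theorem 3 is sharp.

## 6. Discussion

Over general convex losses, the lasso path has its own privacy exponent. No scheme for sharing noise between nearby tuning parameters improves the privacy term of Algorithm 1 by more than a constant in the worst case.

Several questions remain. First, our losses are specially constructed, and the lower bounds do not cover least squares or logistic regression. Second, we have not determined the exact rate for short records, or for dimensions below order $\log n$. Third, Corollary 1 leaves a factor $\sqrt{\log n}$ in the nonprivate term. Finally, Algorithm 1 uses exact convex minimization, and we have not studied its gradient complexity.

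## Supplementary Materials

### S1. Proof of Proposition 1

The sensitivity in Step 2 follows from clipping. That in Step 6 follows from $r\ge0$. In Step 4, replacing one record changes a $\mu_t$-strongly convex objective by a $2\varrho\Delta/n_t$-Lipschitz function. Its minimizer therefore moves by at most $2\varrho\Delta/(n_t\mu_t)$.

Each record enters at most one call to RELEASE. Earlier outputs do not depend on that record. With the other records fixed, later outputs are post-processing. ∎

### S2. Proof of Theorem 1

Write $R=\mathbb E\,r(\cdot,z)$ and $\nu=\mathbb E\nabla\ell(\beta_0,z)$. By (A4) and $\psi\ge1/n$, we have $\log M\le C\log n\le p$, so (3.1) applies.

**Truncation.** Minkowski's inequality and (A3) show that $\|\nabla r(\beta,z)\|$ has $L_k$ norm at most $\Delta$. By (A2), it is also at most $K\Delta$. Hence

$$\mathbb E\big[\|\nabla r\|\,1\{\|\nabla r\|>\varrho\Delta\}\big]\le\Delta\phi(\rho_M),\qquad \varrho\rho_M=\phi(\rho_M).\tag{S.1}$$

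Indeed, the expectation vanishes if $\varrho=K$ or $k=\infty$. Otherwise it is at most $\Delta\varrho^{1-k}=\Delta\phi(\rho_M)$.

Monotone convergence of difference quotients shows that the directional derivatives of $R$ within $\mathcal B$ are given by $\nabla R:=\mathbb E\nabla r$. In particular, $R$ is $\Delta$-Lipschitz. Adding the clipping bias, sampling error and noise in Step 2 gives

$$\mathbb E\|\tilde\nu-\nu\|\le C\Delta(n^{-1/2}+\rho^{1/q}).\tag{S.2}$$

If $\|\nabla r(\beta,z)\|\le\varrho\Delta$, the tangent plane of $r$ at $\beta$ lies below $\bar r$ and touches it at $\beta$. Thus $\nabla r(\beta,z)\in\partial\bar r(\beta,z)$. Let $\zeta(\beta,z)$ be this subgradient in that case, and the minimum-norm subgradient of $\bar r$ otherwise. Then

$$\|\zeta\|\le\min\{\|\nabla r\|,\varrho\Delta\},\qquad\|\mathbb E\zeta-\nabla R\|\le2\Delta\phi(\rho_M).$$

We use the vector Bernstein inequality (Pinelis, 1994). Consider an average of $m$ i.i.d. vectors with norm at most $A$ and mean squared norm at most $V^2$. With probability at least $1-2e^{-u}$, it is within $C(V\sqrt{u/m}+Au/m)$ of its mean. By a union bound, the largest deviation among $M$ such averages has $L_2$ norm at most

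$$C\big\{V\sqrt{\log(2M)/m}+A\log(2M)/m\big\}.\tag{S.3}$$

**The $M$ fits.** Put $H_j=R+G_j$. Let $\beta^*_{t,j}$ minimize $H_j(\beta)+\mu_t\|\beta-\beta_{t-1,j}\|^2/2$ over $\mathcal B$, and let $V_{t,j}$ be the minimum. This point is independent of $D_t$. By its optimality condition, the constrained empirical objective in Step 4 has the subgradient

$$\frac1{n_t}\sum_{z\in D_t}\zeta(\beta^*_{t,j},z)-\nabla R(\beta^*_{t,j})$$

at $\beta^*_{t,j}$. By strong convexity, the distance from $\beta^*_{t,j}$ to the empirical minimizer is at most the norm of this vector divided by $\mu_t$.

Now apply (S.1), (S.3) and (3.1), using $n_t\ge n2^{-t-2}$ and $\log(2M)\le C\sqrt{pM}\le Cn\rho_M$. We obtain

$$\mathbb E\max_j\|\beta_{t,j}-\beta^*_{t,j}\|^2\le C4^t\Delta^2\mu_0^2/\mu_t^2.\tag{S.4}$$

The definition of $V_{t,j}$ gives

$$V_{1,j}\le\min H_j+4\mu_0\Delta^2,\qquad V_{t+1,j}\le V_{t,j}+\frac{\mu_{t+1}}2\|\beta_{t,j}-\beta^*_{t,j}\|^2 .$$

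Strong convexity in Step 5 and the Lipschitz bound on $R$ give

$$V_{T+1,j}\ge H_j(\hat\beta_j)+\min_{u\ge0}\Big(\frac{\mu_{T+1}u^2}2-\Delta u\Big)=H_j(\hat\beta_j)-\frac{\Delta^2}{2\mu_{T+1}} .$$

Here $\mu_{T+1}\ge(n/2)^3\mu_0\ge1/\mu_0$. By (S.4), stage $t$ contributes at most $C2^{-t}\Delta^2\mu_0$ in expectation, uniformly over $j$. Therefore

$$U:=\max_j\{H_j(\hat\beta_j)-\min H_j\}\quad\text{satisfies}\quad\mathbb EU\le Cp\mu_0.\tag{S.5}$$

**Covering every $\lambda$.** Let $\tilde F_\lambda=R+\langle\tilde\nu,\cdot\rangle+g_\lambda$, with minimizer $\beta_\lambda$. For $\lambda\ge0$ and $v\in\mathbb R^s$,

$$0\le\tfrac12\|v_+\|^2-\langle\lambda,v\rangle+\tfrac12\|\lambda\|^2\le\tfrac12\|v-\lambda\|^2 .$$

Take $v=\gamma(\beta)+o_j$. Up to an additive constant, $H_j-\tilde F_\lambda$ then lies between $0$ and $p\|\gamma(\beta)+o_j-\lambda\|^2/2$.

Since $\lambda-\gamma(\beta_\lambda)\in[-1,1]^s$, some $o_j$ is within $\sqrt s/J$ of it. For that $j$, the inequality $H_j(\hat\beta_j)\le H_j(\beta_\lambda)+U$ yields

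$$\tilde F_\lambda(\hat\beta_j)-\min\tilde F_\lambda\le U+\frac{ps}{2J^2}.\tag{S.6}$$

**Selection.** Convexity gives $0\le r(\beta,z)\le\Delta\|\nabla r(\beta,z)\|$. The fitted points are independent of $D_{\rm val}$. Hence (S.1), (S.3) and (3.1) imply

$$\mathbb E\max_j|\tilde R_j-R(\hat\beta_j)|\le Cp\mu_0 .$$

The output rule adds at most twice this maximum to (S.6). Replacing $\tilde F_\lambda$ by $F_\lambda$ changes any excess risk by at most $\Delta\|\tilde\nu-\nu\|$. Together with (S.2) and (S.5), this gives

$$\mathcal R_{\sup}\le C(\mu_0+\rho^{1/q}+J^{-2}).$$

Finally, $J^{-2}\le\psi$ and $M\le2^s\psi^{-s/2}$. By (3.2) and concavity, $\phi(\rho_M)\le2^s\psi$. ∎

### S3. Proof of Proposition 2

**Coordinates.** Choose $4d$ coordinates from each block $I_i$, and let $b\in[-1,1]^s$ be the vector of their averages. Split the chosen coordinates of $I_1$ into $\beta^1,\dots,\beta^4\in[-1,1]^d$, and set

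$$u=(\beta^1-\beta^2)/2,\qquad w=(\beta^3-\beta^4)/2 .$$

For every $\beta\in\mathcal B$,

$$g_\lambda(\beta)\ge4d\langle\lambda,b\rangle.\tag{S.7}$$

Moreover, any triple with $b\in[1/4,3/4]^s$ and $\|u\|_\infty,\|w\|_\infty\le1/4$ comes from a point of $\mathcal B$ at which (S.7) is an equality. To construct that point, set each chosen coordinate to its block's entry of $b$, add $(u,-u,w,-w)$ in the first block, and set all unchosen coordinates to zero.

On $\mathbb R^d$, write $\langle u,u'\rangle_*=u^\top u'/d$, with norm $\|\cdot\|_*$. The linear map above satisfies

$$\|b\|^2+\|u\|_*^2+\|w\|_*^2\le\|\beta\|^2/d.\tag{S.8}$$

**The loss.** A Hamming ball of radius $d/4$ occupies at most a fraction $e^{-d/8}$ of the cube. Greedy packing therefore gives $v_1,\dots,v_M\in\{\pm1/4\}^d$ with $\|v_i-v_j\|_*\ge1/4$ for $i\ne j$.

Put $\eta=1/(16J)$. Divide $[1/4,3/4]^s$ into $M$ cubes of side $8\eta$, with centers $b^1,\dots,b^M$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define

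$$v(b)=\sum_j\chi\Big(\frac{\|b-b^j\|^2}{4\eta^2}\Big)v_j,\qquad\chi_j(u)=\chi\big(256\|u-v_j\|_*^2\big).$$

Within each of these two families, the bumps vanish outside disjoint open balls. In particular, $v(b)=v_j$ when $\|b-b^j\|\le2\eta$, and $\chi_j(u)>0$ only if $\|u-v_j\|_*<1/8$.

Write $x=(x^1,\dots,x^M)$ with $x^j\in\{\pm1\}^d$. For small constants $a\le1$ and $\kappa\le1/32$, let

$$\begin{aligned}\Phi(b,u)&=\tfrac12\|b-\mathbf 1\|^2+2h\|u-v(b)\|_*^2-h\|u\|_*^2,\\ \Psi_x(u,w)&=\|u\|_*^2+\kappa\Big\{\|w\|_*^2-\sum_j\chi_j(u)\langle w+x^j,w\rangle_*\Big\},\\ \ell(\beta,(x,y))&=4da\{\Phi(b,u)+y\Psi_x(u,w)\}.\end{aligned}$$

**Proof of (i).** Dots denote derivatives along a line with direction $(\dot b,\dot u,\dot w)$. We have $\|\dot v\|_*\le C\|\dot b\|/\eta$ and $\|\ddot v\|_*\le C\|\dot b\|^2/\eta^2$. Therefore

$$\ddot\Phi=\|\dot b\|^2+2h\|\dot u-2\dot v\|_*^2-4h\|\dot v\|_*^2-4h\langle u-v,\ddot v\rangle_*\ge(1-Ch/\eta^2)\|\dot b\|^2 .$$

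Choose $c_0$ small enough that this is nonnegative and that $h\le\eta^2$.

Outside the balls $\|u-v_j\|_*\le1/8$, the function $\Psi_x$ is a convex quadratic. On the $j$th ball,

$$\ddot\Psi_x=2\|\dot u\|_*^2+\kappa\big\{2(1-\chi_j)\|\dot w\|_*^2-2\dot\chi_j\langle2w+x^j,\dot w\rangle_*-\ddot\chi_j\langle w+x^j,w\rangle_*\big\}.$$

Taylor's theorem, applied to the nonnegative function $1-\chi$, gives $(\chi')^2\le2\|\chi''\|_\infty(1-\chi)$. Consequently,

$$|\dot\chi_j|\le C\sqrt{1-\chi_j}\,\|\dot u\|_*,\qquad|\ddot\chi_j|\le C\|\dot u\|_*^2 .$$

Complete the square in $\sqrt{1-\chi_j}\,\|\dot w\|_*$, using $\|w\|_*,\|x^j\|_*\le1$. This gives $\ddot\Psi_x\ge(2-C\kappa)\|\dot u\|_*^2$, which is nonnegative for small $\kappa$. Hence $\ell$ is convex on $\mathcal B$.

The same formulas bound $\ddot\Phi$ and $\ddot\Psi_x$ above by $C(\|\dot b\|^2+\|\dot u\|_*^2+\|\dot w\|_*^2)$. The first partial derivatives of $\Phi$ and $\Psi_x$ are $O(1)$ in the coordinates of $b$, and $O(1/d)$ in those of $u$ and $w$. By the chain rule and (S.8), both quantities in (i) are at most $Ca(1+y)$. Choose $a$ so that $Ca\le1/4$.

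**Proof of (ii).** Fix $\tau\in\mathbb R^s$ with $\|\tau\|\le\eta$, and let $\lambda^j=a(\mathbf1-b^j-\tau)\in[0,1]^s$. In the population loss, the terms $\pm h\|u\|_*^2$ cancel. Replace the penalty in $F_{\lambda^j}$ by its lower bound (S.7). Up to an additive constant, the result is $4da\,f_j$, where

$$f_j=\tfrac12\|b-b^j-\tau\|^2+2h\|u-v(b)\|_*^2+h\kappa\Big\{\Big(1-\sum_i\chi_i(u)\Big)\|w\|_*^2-\sum_i\chi_i(u)\langle\bar x^i,w\rangle_*\Big\}.$$

The triple $(b^j+\tau,\ v_j,\ \operatorname{sign}(\bar x^j)/4)$ is attained with equality in (S.7). There, $f_j=-h\kappa\|\bar x^j\|_1/(4d)$.

We claim that everywhere on $\mathcal B$,

$$f_j\ge-h\kappa\,\chi_j(u)\langle\bar x^j,w\rangle_* .\tag{S.9}$$

This is immediate unless $\chi_i(u)>0$ for some $i\ne j$. In that case, $\chi_j(u)=0$ and $\|u-v_j\|_*\ge1/8$. If $\|b-b^j\|\le2\eta$, the second term of $f_j$ is at least $h/32$. Otherwise, the first term is at least $\eta^2/2\ge h/32$. The last term is at least $-h\kappa\ge-h/32$, because $\|\bar x\|_\infty\le1$. Thus $f_j\ge0$, which proves (S.9).

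Let $W^j=\chi_j(u)w$, evaluated at $\hat\beta(\lambda^j)$. We have shown that

$$\mathcal E(\lambda^j)\ge4ah\kappa\big(\tfrac14\|\bar x^j\|_1-\langle\bar x^j,W^j\rangle\big).$$

Now draw $\tau$ uniformly from its ball, and set $W=(W^1,\dots,W^M)$. The points $\lambda^j$ are uniform on $M$ disjoint balls of radius $a\eta$. Their total volume is a positive constant, since $M\eta^s=16^{-s}$. Averaging over $j$ and $\tau$, and using $d\ge p/(8s)$, proves (5.1) when its right side is nonnegative. Otherwise (5.1) is trivial. ∎

### S4. A fingerprinting lemma

The following is a version of the known bounds credited in Section 2. We prove it in the form that we need.

**Lemma 1.** *Let $n\ge C$, $N\ge C\log n$, $0<\epsilon\le1$, $\delta\le n^{-2}$ and $0<\pi\le\min\{1,c\,\omega(N)/(n\epsilon)\}$. There is a random distribution $P$ on $\{\pm1\}^N$, with mean $\bar x$, that has two properties.*

*(i) Each coordinate of $\bar x$ is symmetric and has second moment at least $1/3$.*

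*(ii) Suppose that each of $n$ records is independently drawn from $P$ with probability $\pi$, and is blank otherwise. Then every $(\epsilon,\delta)$-DP output $V\in\mathbb R^N$ with a finite second moment satisfies*

$$\mathbb E\langle\bar x,V\rangle\le\tfrac1{72}\big(N\,\mathbb E\|V\|^2\big)^{1/2},$$

*where the expectations include the draw of $P$.*

*Proof.* Set

$$\alpha=\frac1{144},\qquad c_1=\frac{\alpha^2}2,\qquad\Lambda=\min\{\log(1/\delta),c_1N\},\qquad m=\min\big\{n,\lfloor\sqrt{c_1N/\Lambda}\rfloor\big\}.$$

Then $m\ge1$, $\Lambda\ge2\log n\ge8$, and the mechanism is $(\epsilon,e^{-\Lambda})$-DP. With $c=c_1/16$, we also have

$$n\pi\epsilon/m\le\Lambda/8.\tag{S.10}$$

This is clear if $m=n$. Otherwise, it follows from $m\Lambda\ge\sqrt{c_1N\Lambda}/2\ge c_1\omega(N)/2$.

Draw $\theta$ uniformly from $[-1,1]^N$. Given $\theta$, draw sign vectors $x_1,\dots,x_m$ with independent entries and mean $\theta$. Let $P$ pick one of these vectors uniformly. Property (i) follows from symmetry and $\mathbb E\theta_l^2=1/3$.

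Define

$$\xi_i=x_i-\frac1{m+1}\sum_{i'\ne i}x_{i'}.$$

Given the other vectors, Laplace's rule of succession shows that $\xi_i$ has independent centered coordinates, each with range of length $2$. Also, $m^{-1}\sum_i\xi_i=2\bar x/(m+1)$. Hence

$$A:=\{\langle\bar x,V\rangle>\alpha\sqrt N\|V\|\}\subset\bigcup_iA_i,\qquad A_i:=\{\langle\xi_i,V\rangle>\alpha\sqrt N\|V\|/m\}.$$

Condition on which records are blank and which are copies of each $x_i$. Let $N_i$ count the copies of $x_i$. If those copies are made blank, the output is conditionally independent of $x_i$ given the other vectors. Hoeffding's inequality then bounds the probability of $A_i$ by $\exp(-c_1N/m^2)\le e^{-\Lambda}$.

Apply group privacy with the vectors fixed, and then average over them. On the original data, the conditional probability of $A_i$ is at most

$$e^{-\Lambda}\big(e^{\epsilon N_i}+N_ie^{\epsilon(N_i-1)}\big).$$

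Since $N_i\sim\mathrm{Bin}(n,\pi/m)$ and $e^\epsilon-1\le2\epsilon$, (S.10) gives

$$\mathbb Ee^{\epsilon N_i}\le e^{\Lambda/4},\qquad\mathbb E\big[N_ie^{\epsilon(N_i-1)}\big]\le(n/m)e^{\Lambda/4}.$$

Thus $\mathbb P(A)\le(m+n)e^{-3\Lambda/4}\le2n^{-1/2}\le\alpha^2$. Finally, $\langle\bar x,V\rangle\le(\alpha+1_A)\sqrt N\|V\|$, so (ii) follows from the Cauchy–Schwarz inequality. ∎

### S5. Proofs of Theorem 2 and Corollary 1

Let $J$ be the power of two in $[\psi^{-1/2},2\psi^{-1/2})$, and let $M=J^s$. By (A4), $M\le2^sn^{s/2}\le e^{d/8}$. By (3.2), $\phi(\rho_M)\ge\psi$.

Let $\pi$ be the largest number satisfying

$$\pi\le c\rho_M,\qquad\phi(\pi)\le c_0J^{-2}.$$

Then $\pi<1$, and concavity gives $h:=\phi(\pi)\ge c'\psi$ for a constant $c'>0$. For small enough $c$, Lemma 1 applies with $N=dM$.

Put $Y=\min\{\pi^{-1/k},K\}$, so that $\pi Y=h$. With probability $\pi$, a record is $(x,Y)$ with $x\sim P$. Otherwise it is the blank record $(\mathbf1,0)$. Use the loss of Proposition 2, restricted to $y\in\{0,Y\}$. This loss does not depend on $P$.

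By Proposition 2(i), every sample loss has smoothness constant at most $(1+Y)/4\le K$. Each gradient coordinate has $L_k$ norm at most $1/2$, and hence central $L_k$ norm at most one. The population smoothness constant is at most $(1+h)/4\le1$.

The vector $W$ is a post-processing of the private path, and $\|W\|^2\le N$. Lemma 1 gives $\mathbb E\|\bar x\|_1\ge\mathbb E\|\bar x\|^2\ge N/3$ and $\mathbb E\langle\bar x,W\rangle\le N/72$. Averaging (5.1) over $P$ gives a lower bound $ch(1/12-1/72)$. Some realization of $P$ attains at least this risk, which proves Theorem 2.

For Corollary 1, only the standard single-fit lower bounds remain. Take $\lambda=0$ and the loss $-y\,x^\top\beta/2$ with $x\in\{\pm1\}^p$. Use the same mixture with $N=p$, $\pi=c\rho$ and $Y=\pi^{-1/k}$. The excess risk is

$$\tfrac12\pi^{1/q}\big(\|\bar x\|_1-\langle\bar x,\hat\beta(0)\rangle\big),$$

whose expectation is at least $cp\rho^{1/q}$ by Lemma 1.

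Next, take $x=\mathbf1$ and $y\in\{\pm1\}$ with mean $\pm1/(4\sqrt n)$. The two laws of the sample have total variation distance at most $1/2$. Under one of them, the sign of $\mathbf1^\top\hat\beta(0)$ is therefore wrong or zero with probability at least $1/4$. This costs at least $cp/\sqrt n$.

The largest of the three lower bounds is at least one third of their sum. Theorem 1 supplies the upper bound. ∎

### S6. Proof of Theorem 3

Let $\psi_0=\min\{(K\rho)^{2/(2+s)},\rho^{2/(2q+s)}\}$. It solves $\psi_0=\phi(\rho\psi_0^{-s/2})$ and lies in $[1/n,1]$. Let $J$ be the power of two in $[\psi_0^{-1/2},2\psi_0^{-1/2})$, and let $M=J^s$. Take the largest $\pi$ with $\pi\le cM\rho$ and $\phi(\pi)\le c_0J^{-2}$. Define $h=\phi(\pi)$ and $Y$ as in S5. As there, $M\le e^{d/8}$, $\pi<1$ and $h\ge c'\psi_0$.

Let $H$ be an $M\times M$ Hadamard matrix. Draw independent distributions $P_1,\dots,P_M$ from Lemma 1, with dimension $d$ and mixing probability $\pi/M$. Denote their means by $m_1,\dots,m_M$.

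With probability $\pi$, a record consists of the response $Y$, a uniform label $i\in[M]$, and a vector $x\sim P_i$. Otherwise it is a fixed record with response zero. The label and vector occupy $\log_2M+d\le p$ signs. Apply the loss of Proposition 2 to the expanded features $x^j=H_{ji}x$. Assumptions (A2) and (A3) hold as before, and

$$\bar x^j=\frac1M\sum_iH_{ji}m_i .$$

Each coordinate $S$ of $M\bar x^j$ is a sum of $M$ independent symmetric variables in $[-1,1]$. It satisfies $\mathbb ES^2\ge M/3$ and $\mathbb ES^4\le3M^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt M}9,\qquad\text{so}\qquad\mathbb E\|\bar x\|_1\ge\frac{d\sqrt M}9 .$$

Set $V_i=\sum_jH_{ji}W^j$. Orthogonality gives $\sum_i\|V_i\|^2=M\|W\|^2\le dM^2$.

Lemma 1 applies to each $V_i$. To see this, start from a dataset that retains only the records with response $Y$ and label $i$. A mechanism can draw the other distributions itself, fill each blank independently from the conditional law of the remaining records, and then compute $V_i$. This recordwise preprocessing preserves privacy. By Lemma 1 and the Cauchy–Schwarz inequality,

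$$\mathbb E\langle\bar x,W\rangle=\frac1M\sum_i\mathbb E\langle m_i,V_i\rangle\le\frac{\sqrt d}{72M}\Big(M\sum_i\mathbb E\|V_i\|^2\Big)^{1/2}\le\frac{d\sqrt M}{72}.$$

Averaging (5.1) now shows that some realization has $\mathcal R_{\rm avg}\ge ch/\sqrt M\ge c''\psi_0^{1+s/4}$ for a constant $c''>0$. This is the stated bound. ∎

## References

Asi, H., Liu, D. and Tian, K. (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. *NeurIPS*.

Barber, R. F. and Duchi, J. C. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

Bun, M., Nissim, K. and Stemmer, U. (2016). Simultaneous private learning of multiple concepts. *ITCS*.

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Davis, D., Drusvyatskiy, D., Xiao, L. and Zhang, J. (2021). From low probability to high confidence in stochastic convex optimization. *J. Mach. Learn. Res.* **22**.

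Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

Giesen, J., Müller, J., Laue, S. and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NeurIPS*.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Hu, L., Ni, S., Xiao, H. and Wang, D. (2022). High dimensional differentially private stochastic optimization with heavy-tailed data. *PODS*.

Kamath, G., Liu, X. and Zhang, H. (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Liu, J. and Talwar, K. (2019). Private selection from private candidates. *STOC*.

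Lowy, A. (2026). Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**.

Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality* **7**.

Ullman, J. (2015). Private multiplicative weights beyond linear queries. *PODS*.

Wang, D., Xiao, H., Devadas, S. and Xu, J. (2020). On differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Xie, H., Pietrosanu, M., Liu, Y., Tu, W., Jiang, B. and Kong, L. Differentially private regularized stochastic convex optimization with heavy-tailed data. *Statistica Sinica*, doi:10.5705/ss.202022.0282.
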